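# Posterior Consistency of Bayesian Inverse Regression with No Observed Covariates and an Unknown Isotropic Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian inverse regression when none of the $d$-dimensional covariates is observed and the covariance of the $p$-variate regression function is unknown. The components of this function are conditionally independent Gaussian processes with affine means and a common isotropic covariance, valid in dimension $\max(d,2)$. The covariance may have any proper prior, parametric or not. The covariates are sampled from an unknown density on a connected domain, subject to mild conditions.

If the spectral smoothness $\nu$ exceeds $3/2$, we prove that the posterior recovers the covariates up to a similarity transformation if and only if $p>d$. For $1<\nu\le3/2$, the condition $(p-d+1)(\nu-1)>1$ suffices. Consistency is under the joint prior, as the numbers of covariates and replicates increase at arbitrary rates. The proof rests on a local rigidity theorem that holds simultaneously for all such covariances with $\nu>1$, whether finitely smooth, infinitely smooth or analytic. Under the assumptions for consistency, we also obtain a valid inverse reference distribution test that detects recorded covariates not similar to the true ones.

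## 1 Introduction

In inverse regression the responses are modelled given the covariates, but the covariates are the quantities to be learnt. In palaeoclimatology, for example, species abundances depend on climate, and climate is reconstructed from abundances. Bhattacharya (2013) proposed to assess such a model by withholding all the covariates and comparing their recorded values with their posterior given the responses alone. The resulting law of a discrepancy measure is the inverse reference distribution (IRD). Since this posterior can be improper under improper priors, he also introduced a leave-one-out version.

Chatterjee and Bhattacharya (2020) studied the leave-one-out version. They established consistency for one withheld covariate, using replicated responses, a data-dependent prior and a one-to-one regression function. The remaining $n-1$ covariates serve there to learn the regression function. This leaves open whether the original posterior, which sees no covariate, can be consistent, and whether the IRD can detect a wrong model. The shortage of consistent adequacy tests is pointed out in Chatterjee and Bhattacharya (2017).

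At first sight the original posterior has no chance. Replacing $x$ by $\phi(x)$ and the regression function $\eta$ by $\eta\circ\phi^{-1}$ leaves the responses unchanged, for any diffeomorphism $\phi$. This is the familiar non-identifiability of nonlinear latent variable models (Hyvärinen and Pajunen, 1999). Indeed, with a Gaussian process prior our model is the latent variable model of Lawrence (2005). If the covariance is also unknown, one might expect a change of covariance to absorb the deformation.

We show that this does not happen. Consider isotropic Gaussian fields with smoothness $\nu>1$ and at least $d+1$ independent components. Outside one exceptional set, which is null under every such law, two realizations can trace out the same piece of surface only through a change of coordinates whose derivative is a fixed multiple of an orthogonal matrix (Theorem 1). Their covariances need not agree or belong to any parametric family. Under the further conditions in the abstract, this yields global identifiability (Theorem 2), posterior consistency (Theorem 3) and a consistent IRD test (Theorem 5). When $p\le d$, consistency fails even if the regression function is known (Theorem 4).

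Two lines of earlier work are closest. Whiteley, Gray and Rubin-Delanchy (2022) recover latent geometry in a general random field model by letting $p\to\infty$, whereas our $p$ is fixed. Guyon and Perrin (2000), Anderes and Stein (2008), Anderes and Chatterjee (2009) and Fournier (2017) study deformations of random fields observed at known locations. In particular, Anderes and Chatterjee consistently estimate a deterministic $C^2$ deformation of the plane from one realization of a non-differentiable field with power-law local behaviour. Here no location is known, and the competing deformation depends on the realization itself.

We borrow higher-order increments from Istas and Lang (1997), a linearization in the spirit of Bony (1981), and the idea of Pólya peaks (see Hayman, 1964). Our continuation argument is related to Ryll-Nardzewski's theorem on random Taylor series (see Kahane, 1985). The passage from identifiability to consistency is that of Doob (1949).

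Section 2 sets out the model, and Section 3 explains what must be identified. Sections 4 and 5 prove local and global identifiability. Sections 6 and 7 treat the posterior and the IRD, Section 8 discusses scope, and Section 9 concludes.

## 2 Preliminaries and general setup

Let $x_1,x_2,\ldots\in\mathbb R^d$ be independent with law $Q$. Given the covariates, let
$$y_{ij}\sim f_\xi(\cdot\mid\eta(x_i)),\qquad i=1,\ldots,n,\quad j=1,\ldots,m,$$
independently, where $\xi$ is a nuisance parameter and
$$\eta(x)=a+Bx+\sigma\zeta(x)\in\mathbb R^p,\qquad\sigma>0.$$
The components of $\zeta$ are independent centred Gaussian fields with covariance
$$E\,\zeta_1(x)\zeta_1(z)=\int e^{i\omega\cdot(x-z)}\,\mu(d\omega).$$
Here $\mu$ is an orthogonally invariant probability measure on $\mathbb R^{d_*}\setminus\{0\}$, with $d_*=\max(d,2)$. When $d=1$, we regard $\mathbb R$ as the first axis of the plane. Define the smoothness by
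$$\nu=\sup\Big\{s:\int|\omega|^{2s}\mu(d\omega)<\infty\Big\}.$$
By Kolmogorov's criterion, $\eta$ is locally of class $C^\beta$ for every non-integer $\beta<\nu$.

The hyperparameter $(a,B,\sigma,\mu,Q,\xi)$ has an arbitrary proper prior. We write $\theta$ for the hyperparameter together with $\eta$, and $\mathbf Y_{nm}$ for the observed responses. All spaces are standard Borel. Probabilities refer to the joint law of $\theta$, the covariates and the responses. The following conditions, when invoked, are required almost surely.

**Assumption 1.** The equality $f_\xi(\cdot\mid u)=f_{\xi'}(\cdot\mid u')$ implies $u=u'$.

**Assumption 2.** $\nu>1$.

**Assumption 3.** $Q$ has a density $q$, and $\Omega=\{q>0\}$ is open and connected. One of the following holds, the same one for all $Q$:

(a) $\Omega$ is bounded and is the interior of its closure;

(b) $q$ is continuous on $\mathbb R^d$ and vanishes at infinity.

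**Assumption 4.** $p>d$ and $(p-d+1)(\nu-1)>1$.

When $\nu>3/2$, Assumption 4 says only that $p>d$.

### 2.1 Examples of the setup

(i) Assumption 1 covers Gaussian errors with unknown covariance matrix, and Poisson or Bernoulli responses with known one-to-one links.

(ii) For the Matérn covariance, $\nu$ is the usual smoothness parameter. For the squared exponential, rational quadratic and band-limited covariances, $\nu=\infty$. The radial part of $\mu$ may also have a Dirichlet process prior whose base measure has the required moments.

(iii) Assumption 3 allows a uniform law on a cube, a Gaussian law, and nonparametric priors on densities of either type.

### 2.2 Standardized covariates

A *similarity* is a map $x\mapsto cOx+b$ with $c>0$ and $O$ orthogonal. A similarity of the covariates can be absorbed into the hyperparameter, so we standardize.

Almost surely there is a unique similarity that sends $x_1$ to $0$, sends $x_2$ to the first unit vector, and sends each $x_{l+1}$, $l\le d$, into the span of the first $l$ unit vectors with positive $l$-th coordinate. Let $x_i^*$ be the image of $x_i$ under it. A tilde denotes a draw from the posterior given $\mathbf Y_{nm}$, and $\tilde x_i^*$ is computed from that draw in the same way.

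## 3 Discussion regarding identifiability

The responses can at best reveal the points $\eta(x_i)$, and hence the image measure $\eta_\#Q$. We therefore compare two parameter values $\theta$ and $\theta'$ whose surfaces overlap. Primes refer to the second parameter value, and derivatives are written with $D$.

Call the pair $(\theta,\theta')$ *rigid* if there is $c>0$ such that, for every $C^1$ diffeomorphism $\phi$ between open subsets of $\mathbb R^d$,
$$D\phi^TD\phi=c^2I\quad\text{almost everywhere on }E=\{x:\eta(x)=\eta'(\phi(x))\},\tag{3.1}$$
with $c=1$ if $(\sigma,\mu)=(\sigma',\mu')$. This relation is symmetric.

In Sections 3–5 we list countably many Borel properties, each holding almost surely for every fixed hyperparameter. We call $\theta$ *typical* if it has all of them. A property stated at a fixed $x$ is required at almost every $x$, which is legitimate by Fubini's theorem. None of these properties refers to $\theta'$ or to $\phi$. Thus the comparison of two typical values is deterministic.

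Rigidity needs only $d+1$ components. Until the end of Section 4 we therefore write $\eta=(F,g)$, with $F$ valued in $\mathbb R^d$ and $g$ scalar. At a fixed $x$, the Gaussian matrix $A=DF(x)$ is almost surely invertible. Let $\psi$ be the local inverse of $F$. Locally the surface is the graph of
$$G=g\circ\psi.$$

After removing a null set and splitting $E$ into countably many pieces, we may assume that $F$ and $F'$ are diffeomorphisms on neighbourhoods of $E$ and $\phi(E)$. Then $G=G'$ on $F(E)$. Two $C^1$ functions that agree on a set have the same derivative almost everywhere on it. So, for almost every $x\in E$, with $x'=\phi(x)$ and $A'=DF'(x')$,
$$D\phi(x)=A'^{-1}A,\qquad DG(F(x))=DG'(F(x)).\tag{3.2}$$
If both fields are infinitely smooth, $G$ and $G'$ have the same Taylor series at almost every such point.

Let $\Phi(x)\in L^2(\mu)$ be the function $\omega\mapsto e^{i\omega\cdot x}$, and put $\Psi=\Phi\circ\psi$. Given $F$, each Taylor coefficient of $G$ is Gaussian, with standard deviation $\sigma$ times the norm of the corresponding coefficient of $\Psi$. For a real or complex Gaussian variable $W$ with standard deviation $s$ and any mean,
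$$P(|W|<\epsilon s)\le C\epsilon.\tag{3.3}$$
Hence regularity of $G$ forces regularity of $\Psi$. The next identity passes this regularity on to $\psi$.

**Lemma 3.1.** *There is a bounded bilinear map $\mathcal B:L^2(\mu)\times L^2(\mu)\to\mathbb C^d$ such that*
$$\partial_l\psi=\mathcal B(\Psi,\partial_l\Psi),\qquad l=1,\ldots,d.$$

*Proof.* With $\lambda=\int\omega_1^2|\omega|^{-1}\,d\mu$, define the $r$-th coordinate by
$$\mathcal B(f,h)_r=\frac1{i\lambda}\int f(-\omega)h(\omega)\frac{\omega_r}{|\omega|}\,\mu(d\omega).$$
It is bounded because $\mu$ is symmetric. For $f=\Psi(u)$ and $h=\partial_l\Psi(u)$, the product $f(-\omega)h(\omega)$ equals $i\,\omega\cdot\partial_l\psi(u)$. Orthogonal invariance gives the result. ∎

## 4 Local identifiability

Put $r_0=\sup\{r\ge0:\int e^{2r|\omega|}\,d\mu<\infty\}$. We treat three regimes, which exhaust all pairs of covariances. Constants $C$ may depend on the realization.

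### 4.1 Finite smoothness

Fix an integer $k\ge2$. Let
$$\Delta_wf(x)=\sum_{j=0}^k(-1)^{k-j}\binom kjf(x+jw),\qquad V(|w|)=\operatorname{Var}\Delta_w\zeta_1(x).$$
Then $V(r)=\int v(r|\omega|)\,d\mu$, where $v(t)$ is the average of $|\exp(ite_1)-1|^{2k}$ over unit vectors $e\in\mathbb R^{d_*}$.

Since $d_*\ge2$, the function $v$ is positive on $(0,\infty)$ and has a positive limit at infinity. Also $v(t)/t^{2k}$ has a positive limit at zero. Hence $v(t)\asymp\min(1,t)^{2k}$, and $\log v(e^t)$ is uniformly continuous. The same uniform continuity holds for $V$. In particular, the functions $t\mapsto V(ht)/V(h)$, $h>0$, are equicontinuous and bounded away from $0$ and $\infty$ on compact subsets of $(0,\infty)$.

Put
$$h_n=2^{-n},\qquad b_n^2=V(h_n)+h_n^{k/2},\qquad X_n(x,w)=\Delta_{h_nw}\zeta(x)/b_n.$$

**Lemma 4.1.** *Almost surely, the following holds for every subsequence along which $V(h_nt)/b_n^2\to s(t)$ for all $t>0$. The $X_n$ are tight under Lebesgue measure on bounded sets. For every integrable $\chi(x,w)$ and measurable $\ell(x,w)\in\mathbb R^{d+1}$,*
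$$\int\chi\cos(\ell\cdot X_n)\,dx\,dw\longrightarrow\int\chi\,e^{-|\ell|^2s(|w|)/2}\,dx\,dw.\tag{4.1}$$

*Proof.* Let $w$ range over a bounded set. Let $C_n(y)$ be the covariance between one component of $X_n(x,w)$ and the same component of $X_n(x+y,w)$. Its spectral measure is dominated by a constant multiple of
$$\mu_n(d\omega)=b_n^{-2}\min(1,h_n|\omega|)^{2k}\mu(d\omega).$$
This measure is orthogonally invariant and has bounded mass. Moreover, $\mu_n(|\omega|\le h_n^{-1/2})\le h_n^{k/2}$.

On a sphere of radius $R$, the average of $e^{-(\omega_1-u)^2/2}$ is at most $CR^{-1/2}$, uniformly in $u$. Therefore
$$\int C_n(y)^2e^{-|y|^2/2}dy\le C\iint e^{-(\omega_1-\tilde\omega_1)^2/2}\mu_n(d\omega)\mu_n(d\tilde\omega)\le Ch_n^{1/4}.$$

For constant $\ell$, the covariance of $e^{i\ell\cdot X_n(x,w)}$ and $e^{i\ell\cdot X_n(x+y,w)}$ is at most $|\ell|^2|C_n(y)|$ in modulus. So the integral of $e^{i\ell\cdot X_n}$ over a box in $(x,w)$ has variance $O(h_n^{1/8})$. By Borel–Cantelli and Fubini, this integral minus its mean almost surely tends to zero, for every rational box and almost every $\ell$. This event does not involve a subsequence.

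Along a subsequence as in the statement, the characteristic function of $X_n$ on each rational box thus converges almost everywhere to that of the corresponding mixture of $N(0,s(|w|)I)$ laws. This implies weak convergence, and hence tightness. It gives (4.1) for constant $\ell$ and indicators of boxes. We pass to integrable $\chi$ by density, to simple $\ell$ by linearity, and to measurable $\ell$ by tightness. ∎

We require the conclusion of Lemma 4.1 for every $k$.

**Lemma 4.2.** *A typical pair with $1<\min(\nu,\nu')<\infty$ is rigid.*

*Proof.* Assume $\nu\le\nu'$. Choose a non-integer $\beta_1\in(1,\nu)$, put $\gamma=\min(1,\beta_1-1)$, and arrange that $\nu<\beta_2<\beta_1+\gamma$ for some $\beta_2$. Take $k>4\beta_2$.

*Choice of scales.* We have $V(h_n)h_n^{-2\beta_1}\to0$. On the other hand $V(h_n)h_n^{-2\beta_2}$ is unbounded, since $\mu(|\omega|>R)\le CV(1/R)$. Take a large $r$ with $V(h_r)\ge h_r^{2\beta_2}$, and maximize $V(h_n)h_n^{-2\beta_1}$ over $n\ge r$. The maximizer satisfies
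$$V(h_n)\ge h_n^{2\beta_2},\qquad V(h_{n+j})\le2^{-2\beta_1j}V(h_n)\quad(j\ge0).$$
Choose a sequence of such $n$ along which
$$\frac{V(h_nt)}{b_n^2}\to s(t),\qquad\frac{V'(h_nt)}{b_n'^2}\to s'(t),\qquad\kappa_n=\frac{\sigma'b_n'}{\sigma b_n}\to\kappa\in[0,\infty].$$
These limits depend only on the hyperparameters. The functions $s,s'$ are continuous, $s(1)=1$ and $s(0+)=0$.

*Linearization.* Translate so that $x=0$ and $F(x)=0$. Write $\eta=P+R$, where $P=(P_F,P_g)$ is the Taylor polynomial of degree $\lfloor\beta_1\rfloor$. Then $R(z)=O(|z|^{\beta_1})$ and $DR(z)=O(|z|^{\beta_1-1})$.

The germ $\Gamma=P_g\circ P_F^{-1}$ is analytic. For $z=\psi(u)=A^{-1}u+O(|u|^{1+\gamma})$,
$$G(u)=\Gamma(u-R_F(z))+R_g(z)=\Gamma(u)+\ell\cdot R(A^{-1}u)+O(|u|^{\beta_1+\gamma}),$$
where $\ell=(-DG(0),1)$. Taking $k$-th differences removes polynomials of degree below $k$ and makes the contribution of $\Gamma$ of order $h^k$. In the original coordinates,
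$$\Delta_{hAw}G(F(x))=\sigma\,\ell(x)\cdot\Delta_{hw}\zeta(x)+O(h^{\beta_1+\gamma}).\tag{4.2}$$
The same holds for $\theta'$, with the same $\ell$, by (3.2).

*Comparison.* Suppose $E$ has positive measure. Translations are continuous in $L^1$. Hence, for $(x,w)$ in a bounded part of $E\times\mathbb R^d$, all the points $F(x)+jh_nAw$, $0\le j\le k$, lie in $F(E)$ except on a set whose measure tends to zero. Dividing (4.2) by $\sigma b_n$, we obtain
$$\ell\cdot X_n(x,w)-\kappa_n\,\ell\cdot X_n'(\phi(x),D\phi(x)w)\to0\tag{4.3}$$
locally in measure on $E\times\mathbb R^d$. We may apply (4.1) to the second term after the change of variables $(x,w)\mapsto(\phi(x),D\phi(x)w)$.

If $\kappa=\infty$, then $h_n^{k/2}=o(b_n'^2)$, so $s'(1)=1$ and $s'>0$. But (4.3) forces $\ell\cdot X_n'\to0$ in measure, contradicting (4.1). So $\kappa<\infty$, and (4.1) and (4.3) give
$$s(|w|)=\kappa^2s'(|D\phi(x)w|).$$
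By continuity this holds for almost every $x\in E$ and all $w\ne0$.

For any unit vector $e$, the number $c=|D\phi(x)e|$ therefore satisfies $s(t)=\kappa^2s'(ct)$ for all $t$. Two different solutions $c$ would make $s$ invariant under a nontrivial dilation. This is impossible because $s(1)=1$ and $s(0+)=0$. So $c$ is independent of $e$, $x$ and $\phi$. If $(\sigma,\mu)=(\sigma',\mu')$, the solution is $c=1$. ∎

### 4.2 Infinite smoothness without analyticity

Suppose $\nu=\infty$. Let $\mathcal K$ be an infinite set of integers, and let $\lambda_k\to\infty$ be positive numbers indexed by $k\in\mathcal K$. For a smooth germ $f$ at $0$ with values in a Hilbert space, let $f_j$ be its homogeneous Taylor term of degree $j$. Put
$$f^{[k]}(z)=\lambda_k\sum_{j=1}^kf_j(z/\lambda_k),\qquad z\in\mathbb C^d.$$
Let $U$ be the open unit ball of a norm on $\mathbb C^d$, and let $\|\cdot\|_U$ denote the supremum on $U$. Call $f$ *tame on $U$* if $f^{[k]}\to f_1$ locally uniformly on $U$ along $\mathcal K$. By Cauchy's estimates and dominated convergence, this is equivalent to
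$$\sup_{k\in\mathcal K}\ \max_{2\le j\le k}\ r^j\lambda_k^{1-j}\|f_j\|_U<\infty\quad\text{for every }r<1.\tag{4.4}$$
Factors subexponential in $j$ do not affect (4.4).

We use three facts.

1. If holomorphic maps $H_k$ converge locally uniformly on $U$ to a linear map, so do their Taylor polynomials of degree $k$. Indeed, Cauchy's estimates on complex lines bound the error on $r^2U$ by $(1-r)^{-1}$ times the error on $rU$.
2. If $h$ is tame on $U$, $h(0)=0$, and $f$ is tame on a ball containing $h_1(U)$, then $f\circ h$ is tame on $U$. Apply fact 1 to $f^{[k]}\circ h^{[k]}$.
3. If $F$ is tame on $U$, $F(0)=0$ and $F_1$ is invertible, then $F^{-1}$ is tame on $F_1(U)$. By the contraction principle, $F^{[k]}$ has inverses converging to $F_1^{-1}$ on compact subsets of $F_1(U)$. Apply fact 1 to these.

Define
$$\mathcal D=\{z\in\mathbb C^d:|e\cdot z|<1\text{ for all real unit vectors }e\},\qquad\mathfrak m_j=\frac1{j!}\Big(\int|\omega|^{2j}d\mu\Big)^{1/2}.$$
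A real matrix $M$ satisfies $M\mathcal D\subset\|M\|\mathcal D$, where $\|M\|$ is the operator norm. Let $R\in[0,\infty]$ be the supremum of those $r\ge0$ for which $r^j\lambda_k^{1-j}\mathfrak m_j$ is bounded over $k\in\mathcal K$ and $2\le j\le k$.

**Lemma 4.3.** *Fix $x$, and translate $x$ and $F(x)$ to the origin. Almost surely, for every choice of $\mathcal K$ and $(\lambda_k)$ and every invertible rational matrix $M$,*
$$G\text{ is tame on }M\mathcal D\iff\|A^{-1}M\|\le R.$$

*Proof.* On $\mathcal D$, each component of the degree-$j$ Taylor term of $\zeta$ has second moment at most $\mathfrak m_j^2$. The mean value inequality, Borel–Cantelli and homogeneity give, for each rational $r<1$,
$$\|\eta_j\|_{\mathcal D}\le jr^{-j}\mathfrak m_j\quad\text{for all large }j,$$
where $\eta_j$ is the degree-$j$ Taylor term of $\eta$. Next condition on $F$, and apply (3.3) at a point of $M\overline{\mathcal D}$ where $\Psi_j$ has largest norm. This gives
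$$\|G_j\|_{M\mathcal D}\ge j^{-2}\sigma\|\Psi_j\|_{M\mathcal D}\quad\text{for all large }j.$$
Neither almost sure bound involves $\mathcal K$ or $\lambda_k$.

If $\|A^{-1}M\|\le R$, the first bound shows that $F$ and $g$ are tame on $A^{-1}M\mathcal D$. Facts 2 and 3 show that $G$ is tame on $M\mathcal D$.

Conversely, suppose $G$ is tame on $M\mathcal D$. By the second bound, so is $\Psi$. By Lemma 3.1, the polynomial
$$\int_0^1\mathcal B\big(1+\lambda_k^{-1}\Psi^{[k]}(tz),\ D\Psi^{[k]}(tz)z\big)\,dt$$
agrees with $\psi^{[k]}$ through degree $k$. It converges locally uniformly to $\mathcal B(1,\Psi_1z)=\psi_1z$. By fact 1, $\psi$ is tame on $M\mathcal D$. Hence $F$ and $\Phi=\Psi\circ F$ are tame on $A^{-1}M\mathcal D$.

This set contains real vectors $w$ of every length below $\|A^{-1}M\|$. For real $w$ we have $\|\Phi_j(w)\|=|w|^jc_j\mathfrak m_j$, where $c_j^2$ is the spherical average of $e_1^{2j}$. Since $c_j^{1/j}\to1$, (4.4) gives $\|A^{-1}M\|\le R$. ∎

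**Lemma 4.4.** *A typical pair with $\nu=\nu'=\infty$ and $\min(r_0,r_0')=0$ is rigid.*

*Proof.* Assume $r_0=0$. The numbers $\lambda_j=\mathfrak m_j^{1/(j-1)}$, $j\ge2$, are then unbounded. Let $\mathcal K$ consist of those $k$ with $\lambda_k=\max_{2\le j\le k}\lambda_j$. For this choice $R=1$. Let $R'$ be the corresponding number for $\mu'$, computed with the same $\mathcal K$ and $\lambda_k$.

For almost every $x\in E$, the Taylor series of $G$ and $G'$ agree. Lemma 4.3 gives
$$\|A^{-1}M\|\le1\iff\|A'^{-1}M\|\le R'$$
for all invertible rational $M$. Hence $0<R'<\infty$. By scaling and continuity, $\|A'^{-1}M\|=R'\|A^{-1}M\|$ for all real $M$. Matrices of rank one now give (3.1) with $c=R'$, which equals one if $\mu=\mu'$. ∎

### 4.3 Analytic covariances

Suppose $r_0>0$. Then $\Phi$, and almost surely $\eta$, extend holomorphically to the tube
$$\mathcal T=\{z\in\mathbb C^d:|\operatorname{Im}z|<r_0\}.$$
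We have $\|\Phi(z)\|=\tau(|\operatorname{Im}z|)$, where $\tau(Y)^2=\int e^{-2Y\omega_1}d\mu$. By orthogonal invariance, $\tau(Y)=\infty$ for $Y>r_0$.

On $[0,r_0)$, the function $\log\tau$ is convex and strictly increasing, and it vanishes at zero. It is therefore superadditive. The map $\Phi$ is one-to-one, because $\omega\cdot z$ can lie in $2\pi\mathbb Z$ on a whole sphere only if $z=0$.

**Lemma 4.5.** *Let $\theta,\theta'$ be typical with $r_0,r_0'>0$. Suppose $F(x)=F'(x')$, both derivatives there are invertible, and $G=G'$ near this point. Then the germ $\psi'\circ F$ extends to a holomorphic map*
$$\varphi:\mathcal T\setminus\{\det DF=0\}\to\mathcal T',\qquad\eta=\eta'\circ\varphi.$$

*Proof.* Fix a countable dense set $\mathcal Z\subset\mathcal T$. Almost surely, each $z_0\in\mathcal Z$ with $DF(z_0)$ invertible has the following two properties, where $\psi$ is the local inverse at $z_0$.

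(a) *If $g\circ\psi$ extends holomorphically to a polydisc centred at $F(z_0)$, then so does $\psi$, with values in $\mathcal T$.*

To see this, condition on $F$. By (3.3) and Borel–Cantelli, the Taylor coefficients satisfy
$$|G_\alpha|\ge(1+|\alpha|)^{-d-1}\sigma\|\Psi_\alpha\|$$
for all but finitely many multi-indices $\alpha$. So $\Psi$ extends to the polydisc, and by Lemma 3.1 so does $\psi$. The identity theorem, applied on bounded sets of frequencies, gives $\Psi(u)=e^{i\omega\cdot\psi(u)}$ throughout. This function is in $L^2(\mu)$, so $|\operatorname{Im}\psi|\le r_0$. The maximum principle makes the inequality strict.

(b) *No other $z\in\mathcal T$ with $DF(z)$ invertible has $\eta(z)=\eta(z_0)$.*

Indeed, given $F$, only countably many such points have $F(z)=F(z_0)$. For each of them, $g(z)-g(z_0)$ has positive variance.

Now take a path from $x$ in $\mathcal T\setminus\{\det DF=0\}$. The germ $G'=G$ continues along its image under $F$. By compactness, all the resulting germs extend to polydiscs of one fixed radius.

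Suppose $\psi'$ has been continued up to a point $u$ of the image path, with values in $\mathcal T'$. Apply (a) for $\theta'$ at a point of $\mathcal Z'$ close to $\psi'(u)$. This extends $\psi'$ to a polydisc about $u$ of half the fixed radius. Finitely many such steps cover the path.

Every resulting branch of $\varphi$ satisfies $\eta=\eta'\circ\varphi$, and is locally biholomorphic because $F=F'\circ\varphi$. By (b), two branches agree on a dense set, and hence everywhere. The complement of a proper analytic subset of $\mathcal T$ is connected, so the proof is complete. ∎

For entire fields we also need growth estimates.

**Lemma 4.6.** *Let $r_0=\infty$. Almost surely, for each $\alpha\in(0,1)$ there is $C$ such that*
$$|\eta(z)|\le C\tau(|\operatorname{Im}z|+1)(2+|z|)^C\quad\text{for all }z,\tag{4.5}$$
*and every sufficiently distant interval of length three in $(0,\infty)$ contains a $Y$ with*
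$$|\eta(z)|\ge C^{-1}\tau(Y)^\alpha(2+|z|)^{-C}\quad\text{whenever }|\operatorname{Im}z|=Y.\tag{4.6}$$

*Proof.* Write $\tau_z=\tau(|\operatorname{Im}z|)$ and $w(z)=(2+|z|)^{-2d-3}$. Each component of $\zeta(z)$ has $E|\zeta_l(z)|^2=\tau_z^2$ and $E\zeta_l(z)^2=1$. So, for $\tau_z\ge2$, the vector $\eta(z)/\tau_z$ has a uniformly bounded density on $\mathbb R^{2d+2}$. Consequently
$$J_1=\int_{\mathbb C^d}|\eta|^2\tau_z^{-2}\,w,\qquad J_2=\int_{\tau_z\ge2}(\tau_z/|\eta|)^{2d+1}\,w$$
have finite means and are almost surely finite. Finiteness of $J_1$ and the mean value inequality give (4.5).

Put $\epsilon=(1-\alpha)/\{2d(d+1)\}$. By Borel's lemma (see the Appendix), applied to $\tau^\epsilon$, every interval of length three contains a $Y$ with
$$\tau(Y+\delta)\le2^{1/\epsilon}\tau(Y),\qquad\delta=\tau(Y)^{-\epsilon}.$$
Let $|\operatorname{Im}z|=Y$ be large. Finiteness of $J_1$ and Cauchy's estimates bound $|D\eta|$, on the ball of radius $\delta/2$ about $z$, by
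$$L=C\tau(Y)\delta^{-d-1}(2+|z|)^C,\qquad C\ge2.$$

If $|\eta(z)|\ge\tau(Y)$ there is nothing to prove. Otherwise take any $H$ with $|\eta(z)|<H\le\tau(Y)$. On the ball of radius $H/L$ about $z$ we have $|\eta|\le2H$. On at least half of this ball the imaginary part has length at least $Y$. Hence
$$J_2\ge C^{-1}\{\tau(Y)/H\}^{2d+1}(H/L)^{2d}w(z).$$
It follows that $H\ge C^{-1}\tau(Y)\delta^{2d(d+1)}(2+|z|)^{-C}$. Let $H$ decrease to $|\eta(z)|$ to obtain (4.6). ∎

**Lemma 4.7.** *A typical pair with $r_0,r_0'>0$ is rigid.*

*Proof.* At almost every $x\in E$, Lemma 4.5 applies, and $D\varphi(x)=D\phi(x)$ by (3.2). For a real unit vector $v$, put $f(t)=\varphi(x+tv)$. This map is holomorphic on the strip $|\operatorname{Im}t|<r_0$, apart from isolated singularities.

Suppose first that one radius is finite, say $r_0'$. Then $\operatorname{Im}f$ is bounded, so the singularities are removable. Since $f$ is not constant, Liouville's theorem gives $r_0<\infty$.

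For a real unit vector $e$, the function $e\cdot(f-x')$ fixes zero and maps the strip of half-width $r_0$ into that of half-width $r_0'$. Schwarz's lemma gives $\|D\phi(x)\|\le r_0'/r_0$. Exchanging the two parameters gives $\|D\phi(x)^{-1}\|\le r_0/r_0'$. This proves (3.1) with $c=r_0'/r_0$.

Now let $r_0=r_0'=\infty$. By symmetry we may assume that $\{Y:\tau(Y)\le\tau'(Y)\}$ has infinite measure.

Consider any $\mathbb C^d$-valued holomorphic map $h$ near $\{|t|\ge1\}$. Let $M(r)$, $I(r)$ and $N(r)$ be the maxima of $|h|$, $|\operatorname{Im}h|$ and $|\eta'\circ h|$ on $1\le|t|\le r$. This annulus is connected. So if $I(r)$ is large, $|\operatorname{Im}h|$ takes a value in $[I(r)-3,I(r)]$ at which (4.6) holds for $\eta'$ with $\alpha=1/2$. Thus
$$\tau'(I(r)-3)^{1/2}\le CN(r)(2+M(r))^C.\tag{4.7}$$

At a singularity $t_0$ of $f$, take $h(t)=f(t_0+\delta/t)$ with $\delta$ small. Then $N$ is bounded, because $\eta'(f(t))=\eta(x+tv)$. Since $\log\tau'$ grows at least linearly, (4.7) gives $I\le C\log(2+M)$. By Lemma A.1 the singularity is removable. So $f$ is entire.

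Next take $h=f$. Suppose $\tau(r+2)\le\tau'(r+2)$ and $r\le r_1\le r+1$. By (4.5), $N(r_1)\le C\tau'(r+2)r^C$. Superadditivity of $\log\tau'$ and (4.7) give
$$I(r_1)\le C\{r+\log(2+M(r_1))\}.$$
By Lemma A.1, $f$ is affine. Therefore
$$\eta(x+tv)=\eta'(x'+tD\phi(x)v),\qquad t\in\mathbb C.$$

Put $c=|D\phi(x)v|$, and take $t$ imaginary. Apply (4.6) to one side and (4.5) to the other. For large $Y$,
$$\alpha\log\tau(Y)\le\log\tau'(c(Y+3)+1)+C\log Y.$$
Fix $\epsilon>0$ and choose $\alpha>(1+\epsilon)^{-1}$. Convexity, and the same argument with the sides exchanged, give
$$\tau(Y)\le\tau'((1+\epsilon)cY),\qquad\tau'(cY)\le\tau((1+\epsilon)Y)$$
for all large $Y$. Since $\tau'$ is strictly increasing, at most one $c$ has this property for every $\epsilon$. That value depends only on $\mu$ and $\mu'$, and is one if they agree. ∎

Lemmas 4.2, 4.4 and 4.7 together give the central result.

**Theorem 1.** *Let $p>d$. For every hyperparameter with $\nu>1$, the parameter $\theta$ is almost surely typical. Any two typical values with $\nu,\nu'>1$ form a rigid pair, whether or not their covariances agree.*

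## 5 Global identifiability

We return to all $p$ components. The surface may intersect itself, so the local information must be joined across the intersections.

Call $x$ *simple* if $DF(x)$ is invertible and no other point of $\mathbb R^d$ has the same value of $\eta$. Call $x$ *good* if $D\eta(x)$ has rank $d$ and no other point has the same value of the pair $(\eta,D\eta D\eta^T)$. Simple points are good. The next proof is a variant of Bulinskaya's argument (see Azaïs and Wschebor, 2009).

**Lemma 5.1.** *Under Assumptions 2 and 4, a fixed point is almost surely simple. Almost surely, all points of a fixed line are good.*

*Proof.* Let $\Xi$ be an $\mathbb R^p$-valued $C^1$ field on a bounded open subset of $\mathbb R^l$, with uniformly bounded marginal densities. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\epsilon^{-p}\operatorname{Leb}\{|\Xi|<\epsilon\}<\infty\quad\text{almost surely}.$$
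A zero of $\Xi$ makes this Lebesgue measure at least a multiple of $\epsilon^l$. If $D\Xi$ has rank below $l$ at that zero, the measure divided by $\epsilon^l$ tends to infinity.

Take $\Xi(z)=\eta(z)-\eta(x)$ on sets bounded away from $x$. Since $l=d<p$, it has no zero. This proves the first assertion.

For a line $z(t)$, take $\Xi(t,z)=\eta(z(t))-\eta(z)$ on sets bounded away from $\{z=z(t)\}$. Since $l=d+1\le p$, it has no zero of rank at most $d$. Equality of the two matrices $D\eta D\eta^T$ at a zero would make the ranges of the two derivatives equal, producing such a zero.

It remains to check the rank of $D\eta$ on the line. Its columns are independent Gaussian vectors with scalar covariance. Considering the distance of each column from the span of the others, we find that the least singular value is below $\epsilon$ with probability $O(\epsilon^{p-d+1})$.

Choose $\alpha<\min(1,\nu-1)$ with $\alpha(p-d+1)>1$. The derivative is $\alpha$-Hölder. A loss of rank would therefore keep the least singular value below $\epsilon$ on an interval of length at least a multiple of $\epsilon^{1/\alpha}$. Fatou's lemma excludes this. ∎

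We add three requirements to typicality. Almost every point is simple, and every line through two rational points consists of good points. In case (a) of Assumption 3, every point of a countable dense subset of $\partial\Omega$, chosen measurably from $Q$, is simple.

**Theorem 2.** *Let $\theta,\theta'$ be typical and satisfy Assumptions 2–4. If $\eta_\#Q=\eta'_\#Q'$, there is a similarity $\rho$ such that*
$$\eta=\eta'\circ\rho\ \text{ on }\Omega,\qquad Q'=\rho_\#Q.$$
*It is a rigid motion if $(\sigma,\mu)=(\sigma',\mu')$.*

*Proof.* Both maps are one-to-one on their simple points. So $\phi=\eta'^{-1}\circ\eta$ is a Borel bijection between full-measure sets of simple points, and $\phi_\#Q=Q'$. On each of countably many Borel pieces, it coincides with a $C^1$ diffeomorphism $F'^{-1}\circ F$.

Let $c$ be given by Theorem 1. The chain rule and change of variables show that, for almost every $x\in\Omega$ and $x'=\phi(x)$,
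$$\eta(x)=\eta'(x'),\qquad D\eta D\eta^T(x)=c^2D\eta'D\eta'^T(x'),\qquad q(x)=c^dq'(x').\tag{5.1}$$

Call $x\in\overline\Omega$ and $x'\in\overline{\Omega'}$ *partners* if the first two equalities hold. In case (b), require the third as well. This relation is closed.

In case (a), compactness gives a partner for every point of either closure. In case (b), the third equality confines the partners of a compact subset of one domain to a compact subset of the other. So every point of either domain has a partner in the other.

*Claim.* If $x\in\overline\Omega$ is good and has a partner $x'\in\Omega'$, then $\eta=\eta'\circ\rho$ near $x$, for a similarity $\rho$ of ratio $c$. Moreover, $x$ is interior to $\overline\Omega$.

As $z'\to x'$, the partners $z$ of $z'$ remain bounded. Each limit point is a partner of $x'$, and so equals $x$ by goodness. Choose a linear map $L:\mathbb R^p\to\mathbb R^d$ such that $L\eta$ is a diffeomorphism near $x$. Near $x'$, the partner is then
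$$z=\chi(z')=(L\eta)^{-1}(L\eta'(z')),$$
which is a $C^1$ function of $z'$.

We have $\eta'=\eta\circ\chi$. The second equality in (5.1), with $D\eta$ of rank $d$, gives $D\chi D\chi^T=c^{-2}I$. So $c\chi$ and its local inverse are both locally 1-Lipschitz, and $\chi$ is locally a similarity. Its image is open and lies in $\overline\Omega$. This proves the claim.

We next show that a good $x\in\Omega$ has no partner $x'\in\partial\Omega'$. In case (b) this is immediate. In case (a), take simple points $z_n'\in\partial\Omega'$ tending to $x'$. Their partners tend to $x$, and so eventually lie in $\Omega$. The claim, with the parameters exchanged, makes $z_n'$ interior to $\overline{\Omega'}$. This contradicts Assumption 3(a).

Thus the claim applies at every good point of $\Omega$. Two similarities satisfying $\eta=\eta'\circ\rho$ on a common open set coincide, because almost every point is simple for $\eta'$. The union of the segments in $\Omega$ with rational endpoints is connected and dense, and consists of good points. Hence a single $\rho$ works on this union, and by continuity on $\Omega$. Finally $\phi=\rho$ almost everywhere, so $Q'=\rho_\#Q$. ∎

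## 6 Consistency of the posteriors

**Theorem 3.** *Let Assumptions 1–4 hold.*

(i) *As $n,m\to\infty$ at arbitrary relative rates,*
$$E\Big[\frac1n\sum_{i=1}^n\min\{1,|\tilde x_i^*-x_i^*|\}\Big]\to0.$$
*For each $i$ and each nondecreasing sequence $m_n\to\infty$, the posterior of $x_i^*$ given $\mathbf Y_{nm_n}$ almost surely converges weakly to the point mass at its true value.*

(ii) *If $x_1,\ldots,x_{d+1}$ are also conditioned on, the same conclusions hold with the stars removed.*

(iii) *Let $m$ be fixed, and suppose the law of $(y_{11},\ldots,y_{1m})$ given $\theta$ determines $\eta_\#Q$. Consider any real Borel functional of the law of $(x,\eta(x))$, $x\sim Q$, that is invariant under similarities of $x$. Its posterior is almost surely consistent as $n\to\infty$.*

*Proof.* Let $\mathcal Y$ be the $\sigma$-field of the infinite response array. Take two conditionally independent copies $(\theta,(x_i))$ and $(\theta',(x_i'))$ given $\mathcal Y$. Each has the original joint law with the responses. So both parameters are almost surely typical, and all the covariates are simple.

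The strong law in $j$ and Assumption 1 give $\eta(x_i)=\eta'(x_i')$ for every $i$. The strong law in $i$ then gives $\eta_\#Q=\eta'_\#Q'$. By Theorem 2,
$$\eta'(\rho(x_i))=\eta(x_i)=\eta'(x_i').$$
Since $x_i'$ is simple, $x_i'=\rho(x_i)$ for all $i$.

Thus the two copies have the same $x_i^*$. A variable that equals its conditionally independent copy is measurable with respect to the conditioning $\sigma$-field, up to null sets. Martingale convergence now gives the almost sure assertion in (i).

It also gives estimators $\hat x_N$, based on $\mathbf Y_{NN}$, that converge in probability to $x_{d+2}^*$. For $n,m\ge N$,
$$E\min\{1,|\tilde x_{d+2}^*-x_{d+2}^*|\}\le2E\min\{1,|\hat x_N-x_{d+2}^*|\}.$$
By exchangeability, the left side is unchanged when $d+2$ is replaced by any $i$ with $d+2\le i\le n$. This completes (i).

For (ii), note that $x_i$ is a function of $x_i^*$ and $x_1,\ldots,x_{d+1}$, and repeat the argument.

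For (iii), condition on the responses with $j\le m$. The strong law shows that the two copies give the same response law, and hence the same image measure. By Theorem 2 they give the same value of the functional. Martingale convergence applies again. ∎

The hypothesis in (iii) holds with $m=1$ for Poisson responses or for Gaussian errors of known covariance. It holds with $m=2$ for Gaussian errors of unknown covariance.

The next result shows that $p>d$ is necessary.

**Theorem 4.** *Let Assumptions 2 and 3 hold, and let $p\le d$. No sequence of estimators based on $\theta$, all the responses and all the other covariates converges in probability to $x_i$. In particular, conclusions (i) and (ii) of Theorem 3 fail.*

*Proof.* Fix the hyperparameter and distinct points $x,z\in\Omega$. The vector $(\zeta_1(z)-\zeta_1(x),D\zeta_1(x))$ is nondegenerate. Indeed, the real part of $e^{i\omega\cdot(z-x)}-1$ is nonzero in $L^2(\mu)$, whereas the functions $i\omega_l$ are imaginary and linearly independent. The same holds with $x$ and $z$ exchanged.

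Under the Gaussian conditional law given $\eta(x)=\eta(z)$, both derivatives therefore have rank $p$ almost surely. This conditional law is obtained by random Cameron–Martin shifts, so it is carried by the $C^1$ support of the unconditional law.

By the inverse function theorem, the following event thus has positive probability: $\eta$ is a submersion on two disjoint open subsets of $\Omega$ whose images overlap. The restrictions of $Q$ to these sets have image measures equivalent to Lebesgue measure on the respective images. So, with positive probability, the conditional law of $x_i$ given $(\theta,\eta(x_i))$ charges both sets.

Given $(\theta,\eta(x_i))$, the responses and the other covariates are independent of $x_i$. Hence they cannot determine it. Either conclusion of Theorem 3 would determine $x_{d+2}$ from the responses and $x_1,\ldots,x_{d+1}$. ∎

For priors with $\nu>3/2$, Theorems 3 and 4 show that the covariates are recoverable up to a similarity exactly when $p>d$. The threshold is the same as if the regression function were known.

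## 7 Consistency of the IRD approach

Let $\mathbf W_n=(w_1,\ldots,w_n)$ be the recorded covariates in $\mathbb R^d$. We ask whether they are the covariates $\mathbf X_n=(x_1,\ldots,x_n)$ that generated the responses. Since scale and orientation are not identified, we compare shapes of triangles. Put
$$S_{ijl}(\mathbf X_n)=\frac{|x_i-x_j|}{|x_i-x_j|+|x_i-x_l|},$$
with $0/0=0$. Let $d_n(\mathbf X_n,\mathbf W_n)$ be the average of $|S_{ijl}(\mathbf X_n)-S_{ijl}(\mathbf W_n)|$ over distinct $i,j,l\le n$. This is a pseudometric.

For a configuration $\mathbf w$, define the discrepancy
$$T(\mathbf w)=E[d_n(\mathbf w,\tilde{\mathbf X}_n)\mid\mathbf Y_{nm}].$$
The IRD is the posterior law of $T(\tilde{\mathbf X}_n)$, and its tail probability is
$$P_{nm}=\pi\big(T(\tilde{\mathbf X}_n)\ge t\mid\mathbf Y_{nm}\big)\Big|_{t=T(\mathbf W_n)}.$$

**Theorem 5.** *Let Assumptions 1–4 hold.*

(i) *If $\mathbf W_n=\mathbf X_n$, then $P(P_{nm}\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$, $n\ge3$ and $m\ge1$.*

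(ii) *Suppose the covariates and responses follow Section 2, and the pairs $(x_i,w_i)$ are exchangeable. On the event that no similarity maps every $x_i$ to $w_i$, we have $P_{nm}\to0$ in probability as $n,m\to\infty$.*

*Proof.* Given the responses, $\mathbf X_n$ is itself a draw from the posterior. This proves (i).

The variable $S_{123}(\mathbf X_n)$ is a continuous function of the standardized covariates, almost surely. By Theorem 3 and exchangeability,
$$E\,T(\mathbf X_n)=E\,T(\tilde{\mathbf X}_n)=E|S_{123}(\mathbf X_n)-S_{123}(\tilde{\mathbf X}_n)|\to0.$$
By de Finetti's theorem and the strong law for U-statistics, $d_n(\mathbf X_n,\mathbf W_n)$ converges almost surely to a limit $\delta$.

On $\{\delta=0\}$, almost surely all the corresponding $S_{ijl}$ agree. The ratios $|w_i-w_j|/|x_i-x_j|$ then have a common positive value, so a similarity maps every $x_i$ to $w_i$. Hence $\delta>0$ on the event in (ii).

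The triangle inequality gives
$$T(\mathbf W_n)\ge d_n(\mathbf X_n,\mathbf W_n)-T(\mathbf X_n).$$
So, on that event, $T(\mathbf W_n)>\delta/2$ with probability tending to one. Markov's inequality under the posterior completes the proof. ∎

Thus the test detects recorded covariates that are nonlinearly distorted, noisy or irrelevant. A smooth distortion is detected even though a suitably transformed regression function would fit the recorded covariates exactly.

## 8 Discussion of the applicability of the results

The typical set does not depend on the prior for the hyperparameter. Theorems 1 and 2 therefore apply across covariance families, including irregular spectral measures that have no power-law tail. Unknown direction-dependent length scales can be absorbed into $Q$, in which case the original covariates are recovered up to an affine map.

Theorem 3 holds for almost every parameter under the prior, and the level in Theorem 5 is also averaged over the prior. Some exceptional set is unavoidable, because $(\eta,Q)$ and $(\eta\circ\phi^{-1},\phi_\#Q)$ generate the same responses. Theorem 2 says that, under its assumptions, two such pairs can both be typical only when $\phi$ acts as a similarity on $\Omega$, up to a null set.

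Theorem 4 bears on the scalar Gaussian process examples of Chatterjee and Bhattacharya (2020). With $p=d=1$, their requirement of a one-to-one regression function fails with positive probability under any of our priors. Under our prior on the covariates, consistency then fails too. A second response coordinate restores it when $\nu>3/2$.

## 9 Conclusion

Under Assumptions 1–4, the posterior that underlies the original IRD recovers the shape of the covariate configuration from the responses alone. It needs no knowledge of the covariance beyond isotropy and a lower bound on smoothness. The training covariates are needed only to fix a frame, and $d+1$ of them suffice.

We have not obtained contraction rates or treated fields with $\nu\le1$. When $p>d$ and $\nu>1$ but Assumption 4 fails, Theorem 1 still gives local rigidity, while our global argument does not apply.

## Appendix

### A A growth lemma for Laurent series

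We use Borel's lemma in the following form (Hayman, 1964, Lemma 2.4). If $u\ge1$ is continuous and nondecreasing on a half-line, then
$$u(r+1/u(r))<2u(r)$$
outside a set of Lebesgue measure at most two. The next result is a version of the Borel–Carathéodory argument.

**Lemma A.1.** *Let $h$ be $\mathbb C^d$-valued and holomorphic near $\{|t|\ge1\}$. Let $M(r)$ and $I(r)$ be the maxima of $|h|$ and $|\operatorname{Im}h|$ on $1\le|t|\le r$, and let $\kappa\in\{0,1\}$. Suppose that*
$$I(r_1)\le C\{r^\kappa+\log(2+M(r_1))\}$$
*for all $r$ in a set of infinite measure and all $r_1\in[r,r+1]$. Then the Laurent series of $h$ has no term of degree above $\kappa$.*

*Proof.* Write $h(t)=\sum a_nt^n$. For $n\ge1$, the $n$-th Fourier coefficient of $\operatorname{Im}h$ on $|t|=r$ is $(a_nr^n-\bar a_{-n}r^{-n})/(2i)$. Hence
$$|a_n|r^n\le2I(r)+M(1).\tag{A.1}$$
The part of the series with $n\le0$ is bounded. Summing (A.1) at a radius $r_1>r$ gives
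$$M(r)\le C+\{2I(r_1)+C\}\frac r{r_1-r}.$$

Put $u(r)=\log(3+M(r))$ and $r_1=r+1/u(r)$. By Borel's lemma, there are arbitrarily large $r$ in the given set with $u(r_1)<2u(r)$. For these,
$$M(r)\le Cr\,u(r)\{r+u(r)\},$$
and so $M(r)\le r^3$ eventually. Cauchy's estimates show that $a_n=0$ for $n>3$.

Thus $\log(2+M(r))=O(\log r)$. The hypothesis and (A.1) now give $a_n=0$ for $n>\kappa$. ∎
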